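# ON THE INTEGER MULTIFLOW PROBLEM WITH TERMINALS ON FEW FACES

Claude

*Autonomous unpublished manuscript*

We consider the multicommodity flow problem in an undirected network with integer capacities and demands, drawn on an orientable surface of genus $g$ with all terminals on $k$ faces. We show that if the augmented network (with the demand edges added) is Eulerian and the demands can be met by a real flow, then an integer flow meets all but $(g+k)^{O(1)}$ units of the total demand. This loss does not depend on the size of the network, on the capacities, or on the number of commodities. If the augmented network has $t$ odd vertices, the loss is at most $(g+k+t)^{O(1)}$.

## 1. Introduction

**1.1.** Let $G=(V,E)$ be a finite undirected graph with a *capacity function* $c\colon E\to\mathbf Z_+$. Let $Z$ be a set of unordered pairs of distinct vertices. Its members are the *commodities*, and their ends are the *terminals*. A *$Z$-flow* is a family $F=\{f_z;\ z\in Z\}$, where $f_z$ is a flow between the ends of $z$, and the total flow through each edge $e$ is at most $c(e)$. Write $\|f_z\|$ for the value of $f_z$, and $\|F\|=\sum\|f_z\|$. The maxima of $\|F\|$ over integer and over real $Z$-flows are denoted by $\max f^{(i)}(Z;c)$ and $\max f^{(r)}(Z;c)$.

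**1.2.** Let *demands* $r\colon Z\to\mathbf Z_+$ be given. The network is *feasible* if some real $Z$-flow has $\|f_z\|=r(z)$ for all $z$. A necessary condition is the *cut condition*: the capacity of each cut is at least the demand separated by it. A vertex is *odd* if the capacities and demands incident with it have an odd sum.

**1.3.** Lomonosov [10] proved that if $|Z|=2$ and $G\cup Z$ is planar, then
$$\max f^{(i)}(Z;c)\ge \max f^{(r)}(Z;c)-1 .$$
Thus integrality costs one unit, however large the flow is. Planarity of $G\cup Z$ allows the paths to be chosen without crossings. When commodities have to cross, the basic integrality result is the theorem of Okamura and Seymour [13], which requires that there be no odd vertex and that all terminals lie on one face. It fails for several faces.

In this paper we show that it fails only by an additive constant. This holds for any fixed number of faces, on any fixed orientable surface, and for arbitrarily many commodities, whose ends may lie on different faces.

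**1.4. Definition.** The *deficiency* of a network is the minimum of $\sum_z r(z)-\|F\|$ over the integer $Z$-flows $F$ with $\|f_z\|\le r(z)$ for all $z$.

**1.5. Theorem 1.** *There is an increasing polynomial $\varphi$ with the following property. Let $G$ be embedded in an orientable surface of genus $g$, with all terminals on the boundaries of $k$ faces, and let there be $t$ odd vertices. If the network is feasible, then its deficiency is at most $\varphi(g+k+t)$.*

Doubling the capacities and demands removes the odd vertices. This gives a statement with no parity assumption.

**Corollary 1.** *A feasible network of orientable genus $g$ with terminals on $k$ faces has a half-integer flow meeting all but $\varphi(g+k)/2$ units of the total demand.*

The next statement has the form of Lomonosov's inequality. To obtain it, take as demands the values $\|f_z\|$ of a maximum real flow, rounded down.

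**Corollary 2.** *Let $G$ have orientable genus $g$, let $Z$ have $q$ terminals, and let the capacities at every other vertex have an even sum. Then*
$$\max f^{(i)}(Z;c)\ge\max f^{(r)}(Z;c)-q^2-\varphi(g+2q).$$

None of the three parameters in Theorem 1 can be omitted. A 4-cycle with its two diagonals as commodities, and with unit capacities and demands, is feasible and has deficiency 1. So $n$ disjoint copies of it have deficiency $n$, with $g=0$ and $k=1$. There is also a feasible planar network with no odd vertex and with positive deficiency [7]. Its $n$ copies have deficiency at least $n$, with $g=t=0$ and $k=O(n)$. Joining these faces by handles gives $k=1$, $t=0$ and $g=O(n)$. Thus $\varphi$ is at least linear. Our proof gives degree at most 49, and we have not tried to reduce it.

**1.6.** Theorem 1 belongs to the general question of how far integer multiflows can fall short of real ones. The closest earlier results known to us are the following.

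(1.6.1) A feasible planar network with no odd vertex has deficiency zero if every commodity has both ends on one of $k$ given faces and $k=1$ [13], $k=2$ (Okamura [12]) or $k=3$ (Karzanov [8]). Frank [3] characterized solvability for $k=1$ when all odd vertices lie on that face. With odd vertices elsewhere, the problem is NP-complete even for two commodities on one face (Naves [11]).

(1.6.2) (Korach and Penn [9]) If $G\cup Z$ is planar and the cut condition holds, then an integer flow loses at most one unit of each commodity.

(1.6.3) For paths of prescribed homotopy, a cut condition characterizes real solvability (Schrijver [15]). Under a parity condition it characterizes integer solvability in an annulus, but not on more complicated surfaces (van Hoesel and Schrijver [5]).

(1.6.4) Other results lose a factor, either in value or in capacity. See [4] for planar $G\cup Z$, [6] for $G\cup Z$ of bounded genus, and [1] for flows without crossings. For planar $G$ with terminals on $k$ faces, the cut condition gives an integer solution after the capacities are multiplied by $O(k)$ [2].

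Several devices in our proof have predecessors. Uncrossing in order to bound the number of homotopy classes is used in [6]. The rounding in Section 3 is modelled on ring loading [16]. Pairing odd vertices by auxiliary demands is Frank's method [3]. Section 5.1 rests on the correspondence between permutations and unit-Monge matrices; see [17].

Sections 2–6 contain the proof of Theorem 1. We first give almost every demand a single homotopy class (Section 3). If few of these classes are essential, parity arguments finish the proof (Section 4). Otherwise we give up a bounded number of parallel demands, and use the capacity so released to cut the surface along an integer path without destroying feasibility (Section 5).

## 2. Preliminary considerations

**2.1.** We use three known results.

(2.1.1) Consider a plane network with no odd vertex that satisfies the cut condition. It has deficiency zero if all terminals lie on the outer face [13]. The same holds if there is a vertex $w$ on the outer face such that each commodity either has both ends on that face or has $w$ as an end [12]. By scaling, the first statement gives a real solution for rational demands without any parity assumption.

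(2.1.2) [15] Let a graph with nonnegative rational capacities be embedded in a closed orientable surface, and let $C_1,\dots,C_n$ be closed curves. (Edges of capacity zero may be added to carry them.) Suppose that every closed curve $D$ avoiding the vertices crosses edges of total capacity at least $\sum_j\operatorname{mincr}(C_j,D)$. Here crossings are counted with multiplicity, and mincr is the least number of crossings under free homotopy. Then for each $j$ there is a rational convex combination of closed walks homotopic to $C_j$, such that together they respect the capacities.

(2.1.3) [14] On a punctured oriented surface with Euler characteristic $\chi<0$, a set of essential simple arcs that are pairwise non-homotopic and pairwise cross at most once has at most $2|\chi|(|\chi|+1)$ members.

**2.2.** A *layout* consists of

- a compact connected orientable surface $\Sigma$ with nonempty boundary;
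- a graph $G$ in $\Sigma$ with unit capacities, which meets $\partial\Sigma$ only in vertices of degree 1 (now called the *terminals*), and whose other vertices have degree 2 or 4;
- a set of disjoint pairs of terminals, called the *demands*, each of one unit.

A terminal belonging to no demand is *free*. Discarding a demand makes its ends free. Put $\beta=1-\chi(\Sigma)$. Theorem 1 is a consequence of the following statement.

(2.2.1) *The deficiency of a feasible layout with $t$ free terminals is bounded by a polynomial in $\beta+t$.*

Indeed, given a network, replace capacities and demands by parallel unit edges and unit demands. Cut a hole in each of at most $k+t$ faces covering the terminals and the odd vertices. Move each end of each unit demand to a hole by a pendant edge. Join each odd vertex to a hole by one more pendant edge, ending in a free terminal.

Finally, replace each vertex of degree $2l>4$ by a small disc containing $l$ pairwise crossing segments in general position. A curve separating $j\le l$ consecutive ends from the others crosses at least $j$ segments, so feasibility is preserved, by (2.1.1). Edge-disjoint paths in the resulting layout give an integer flow in the original network.

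**2.3.** Let $\tilde\Sigma$ be the universal cover of $\Sigma$, and $\tilde G$ the lift of $G$. Images under deck transformations are called *translates*. The points of $\partial\tilde\Sigma$ have a cyclic order, which the deck transformations preserve. If $\Sigma$ is not a disc, the components of $\partial\tilde\Sigma$ are called *lines*.

A *chord* is a pair of points of $\partial\tilde\Sigma$. Two chords *cross* if their ends alternate; we also say that each *separates* the ends of the other. An *arc* is a homotopy class, with fixed ends, of curves between two points of $\partial\Sigma$. We identify it with the set of chords given by its lifts. It is *inessential* if the two ends of such a chord lie on one line, and *essential* otherwise.

Two arcs *cross $j$ times* if $j$ chords of one cross a fixed chord of the other. Curves representing them then cross at least $j$ times. A set of arcs is a *1-system* if none crosses itself and no two cross more than once.

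A *test curve* avoids the vertices and crosses the edges transversally. Its *length* is the number of these crossings. Let $d(x,y)$ be the least length of a test curve from $x$ to $y$ in $\tilde\Sigma$. Since the inner vertices have even degree, the faces of $\tilde G$ can be properly 2-coloured.

A *plan* assigns to each demand an arc joining its ends. It is *admissible* if any two non-terminal points $x,y\in\partial\tilde\Sigma$ are separated by at most $d(x,y)$ of its chords.

(2.3.1) **Proposition.** *A layout with an admissible plan has a rational solution in which every walk belongs to the arc of its demand.*

**Proof.** This is the version of (2.1.2) for paths; compare [15]. For each demand attach to $\partial\Sigma$ a strip joining its two terminals, preserving orientability, and draw a new edge along the strip. The arc of the demand and the new edge form a closed curve $C_j$. Close each boundary circle of the resulting surface $\Sigma^+$ with a perforated torus.

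Give $\Sigma$ a hyperbolic metric with strictly convex boundary, and draw the arcs as geodesics. Given a closed curve $D$, replace each of its portions in $\Sigma$ by the homotopic geodesic. By admissibility, this geodesic crosses the arcs no more often than the portion crossed $G$. If $D$ lies entirely in $\Sigma$ and represents a deck transformation $\gamma$, the same conclusion follows by applying admissibility to $x$ and $\gamma^nx$ and letting $n\to\infty$. So (2.1.2) applies.

Curves of $\Sigma^+$ that are homotopic in the closed surface are homotopic in $\Sigma^+$. Hence each walk obtained for $C_j$ uses the $j$th new edge. By the capacity constraints, it uses this edge once and uses no other new edge. Deleting the edge gives the required walk. ∎

We draw a rational solution with common denominator $N$ as $N$ curves for each demand, called *strands*. They run in general position in a thin neighbourhood of $G$, at most $N$ along each edge, and they cross only in small discs around the vertices.

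**2.4.** Let $\Sigma$ not be a disc. Cut each oriented boundary circle at a base point and concatenate the resulting intervals. This orders $\partial\Sigma$ linearly, so every demand has a *first* and a *second* end.

The lifts of the base points cut $\partial\tilde\Sigma$ into *periods*. If a chord has its first end in the period $I$ and its second in $J$, the *type* of its arc is the set of translates of $(I,J)$. The type is *short* if $I=J$. Distinct arcs of one demand have distinct types.

(2.4.1) **Proposition.** *In a 1-system of arcs of demands there are at most $m=O(\beta^2)$ types. In each type that is not short, all first ends precede all second ends.*

**Proof.** An inessential chord crossing none of its translates has its ends in equal or consecutive periods. This gives at most three types for each boundary circle. In an annulus, two essential arcs whose windings differ by more than two turns cross twice, so there are $O(1)$ types.

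On other surfaces, by (2.1.3), the pairs of lines joined by essential chords form $O(\beta^2)$ classes of translates. Let $ab$ and $a'b'$ be chords from a line $\ell$ to a line $\ell'$. Let $\gamma$ be the generator of the stabilizer of $\ell$ that moves $a'$ towards $a$. The lines $\gamma\ell'$ and $\gamma^2\ell'$ lie on the side of $ab$ not containing $a'$. So if $\gamma^2a'$ were still between $a$ and $a'$, two translates of $a'b'$ would cross $ab$. Hence the ends of these chords occupy at most three periods of $\ell$, and likewise of $\ell'$.

The second assertion is trivial unless the type is $(I,\gamma I)$ with $\gamma\ne1$. If it fails, there are points $a<b<a'<b'$ of $I$ such that $P=(a,\gamma b)$ and $P'=(a',\gamma b')$ are chords of the system. Then $P$ crosses $P'$. If $I,\gamma I,\gamma^{-1}I$ occur in this cyclic order, then $P$ also crosses $\gamma^{-1}P'$. Otherwise $\gamma^{-1}P$ also crosses $P'$. In both cases the two arcs cross twice. ∎

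## 3. Choosing the homotopy classes

**3.1. Proposition.** *Let the layout be feasible and $\Sigma$ not be a disc. After $O(m^4)$ demands are discarded, the others have an admissible plan that is a 1-system.*

The proof occupies this section. Take the strands of a rational solution, drawn with as few crossings as possible. No strand crosses itself, since a loop could be deleted. No two strands cross twice, since their portions between two crossings could be exchanged. So their arcs form a 1-system.

Give each arc a *weight*, equal to the number of its strands divided by $N$. The *load* of $x,y\in\partial\tilde\Sigma$ is the total weight of the chords separating them. It is at most $d(x,y)$. We shall move and delete weights without increasing any load.

We work in rounds. In a round, each demand $j$ that has several arcs of positive weight selects a heaviest one, $C_j^2$, of weight $\eta_j\ge1/m$. It also selects another one, $C^1_j$, of weight $\xi_j\le\eta_j$. Group these demands by the types of $C_j^1$ and $C_j^2$. In each group we shall discard $O(m)$ demands, and for each of the others put the whole weight $\xi_j+\eta_j$ on one of the two arcs. There are fewer than $m$ rounds, with at most $m^2$ groups in each, so this will prove the proposition.

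**3.2.** Fix a group. There are intervals $A,B$, each within a period, and a deck transformation $\gamma\neq1$, such that $C^1_j$ and $C^2_j$ have chords $(a_j,b_j)$ and $(a_j,\gamma b_j)$ with $a_j\in A$, $b_j\in B$. Take $A$ and $B$ minimal. One of the two types is not short, so by (2.4.1) all the translates of $A$ and $B$ are pairwise disjoint.

(3.2.1) **Proposition.** *For $i\ne j$ the arcs $C^1_i$ and $C^2_j$ cross exactly once. Moreover, $b_j$ is a monotone function of $a_j$.*

**Proof.** Among the four chords of $i$ and $j$ starting in $A$, either the chord of $C_i^1$ crosses that of $C_j^2$, or the chord of $C_i^2$ crosses that of $C^1_j$. The order of $a_i,a_j$ decides which. The same holds for the four chords ending in $B$, which start in $A$ and $\gamma^{-1}A$; there the order of $b_i,b_j$ decides.

In a 1-system these two crossings cannot belong to the same pair of arcs. So each pair gets one, and the order of $a_i,a_j$ determines that of $b_i,b_j$. ∎

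Number the group in the order of the $a_j$. Fix $x,y\in\partial\tilde\Sigma$, and let $u_j$ and $v_j$ be the numbers of chords of $C^1_j$ and $C^2_j$ separating them.

As $j$ runs through the group, these numbers change only when an end of the demand passes the projection of $x$ or of $y$. There are at most two such passages, and each changes the numbers by one. So the group splits into at most three intervals, called *pieces*, on which $(u_j,v_j)$ is constant. Each of $u_j$, $v_j$ varies by at most 2 over the group.

(3.2.2) **Proposition.** *If $u_j\ne v_j$ for some $j$, then $u_i+v_i\ge1$ for all $i$.*

**Proof.** Suppose that $u_i=v_i=0$, and let $j\ne i$. Call a translate of $[a_i,a_j]$ or of $[b_i,b_j]$ *active* if it contains exactly one of $x,y$. A chord of $j$ has its ends in two such translates. The corresponding chord of $i$ does not separate $x,y$, so the chord of $j$ does so if and only if exactly one of the two translates is active.

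They are never both active. Otherwise $x$ and $y$ could be moved to the ends of this chord without passing a terminal of $i$, and by (3.2.1) a chord of $i$ would separate them. Hence $u_j$ and $v_j$ both equal the number of active translates. ∎

**3.3.** The rules below do not depend on $x,y$. If $u_j=v_j$ for all $j$, moving weight does not affect the load. So assume otherwise, and let $\mu$ be the largest of all the $u_j,v_j$. Then

(3.3.1) $$u_j+v_j\ge\max(1,\mu-2)\ge\mu/3\quad\text{for all } j.$$

Put $\xi=\sum\xi_j$.

*Case $\xi\ge32$.* Choose the arcs for $j=1,2,\dots$ in turn, so that the total weight of $C_1^1,\dots,C^1_j$ stays within $1/2$ of its old value. This is possible since $\xi_j+\eta_j\le1$. The load from each piece increases by at most $\mu$.

Split the group into three intervals, each with $\sum\xi_j\ge10$. In each interval the arcs $C^1_j$ now have total weight at least 9, and so do the arcs $C^2_j$. For each interval and each of the two kinds of arcs, discard at most $9m$ demands carrying weight at least 9 on arcs of that kind. One of the intervals lies within a piece. By (3.3.1), the discarding lowers the load by at least $3\mu$, as required.

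*Case $\xi<32$.* Mark at most 27 demands so that every interval without a marked demand has $\sum\xi_j\le\xi/27$. Discard all demands within $96m$ places of a marked one. For the others choose $C^2_j$.

Let $\nu=\max v_j$. Moving weight raises the load by at most $\xi\nu$. If some piece with $v_j\ge1$ contains $96m$ discarded demands, they lower the load by at least $96\cdot\nu/3$, which is enough.

Otherwise, every piece containing a marked demand either has $v_j=0$ or is discarded entirely. Since $\eta_j\ge\xi_j$, the load from such a piece falls by at least $\sum\xi_j(u_j+v_j)$. Some piece has $\sum\xi_j\ge\xi/3$. It contains a marked demand, so its load falls by at least $\xi\mu/9$. The pieces without marked demands add at most $2\xi\mu/27$.

This proves Proposition 3.1. ∎

## 4. Parity arguments

**4.1. Proposition.** *Let $G$ be drawn in a disc, with terminals and demands as in a layout and with $t$ free terminals. Suppose that at most one inner vertex has odd degree and that the cut condition holds. Then the deficiency is at most $(t+1)^2$.*

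**Proof.** For a vertex set $X$, let $s(X)$ be the number of edges leaving $X$ minus the number of demands separated by $X$. It has the parity of the number of odd vertices in $X$. Call $X$ *tight* if $s(X)=0$. We shall discard some demands and add auxiliary ones, preserving the cut condition, until (2.1.1) applies.

*The inner vertex.* Suppose that there is an odd inner vertex $o$. Let $C$ be the intersection of all tight sets containing $o$. If $C$ contains a free terminal $w$, add the demand $ow$.

Otherwise take a real solution, by (2.1.1). It saturates each tight cut, and none of its paths crosses a tight cut twice. Some path meets $C$. For if not, then no edge leaves $C$; so $C$ contains a second vertex of odd degree, and this is the end of a demand.

Let $ww'$ be the demand of such a path. Every tight set containing $o$ contains $w$ or $w'$. Therefore replacing $ww'$ by $ow$ preserves the cut condition.

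Now the odd vertices are just the free terminals, and there are at most $t+1$ of them. Order the terminals along the boundary, starting from $w$ if it is defined. An *interval set* is a vertex set that avoids $w$ and whose terminals are consecutive. Every cut can be drawn as a union of disjoint curves in the disc. So it suffices to check the cut condition on interval sets.

*Removing two free terminals.* Call a list $a_1<\dots<a_n$ of consecutive free terminals, $n\ge2$, *closed* if every tight interval set that contains some but not all of them contains no other free terminal. The list of all free terminals is closed. We show by induction on $n$ that, given a closed list, the number of free terminals can be reduced by two at the cost of at most $n$ demands.

Let $\mathcal T$ be the family of tight interval sets containing some but not all of the list. Each contains an even number of the $a_i$. If no member of $\mathcal T$ separates some pair $a_i,a_{i+1}$, add this pair as a demand, and we are done.

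Otherwise take a member of $\mathcal T$ containing exactly $a_i,\dots,a_j$, with $j$ least. No member has $a_i$ as its last free terminal. So some member $Y$ has $a_{i+1}$ as its first; choose $Y$ to start as far left as possible. By the choice of $j$ and by parity, its last free terminal $a_l$ has $l>j$. Among the members whose first free terminal is $a=a_i$ and whose last precedes $a_l$, choose $X$ to start as far right as possible.

Both $s(X\cap Y)$ and $s(X\cup Y)$ are odd, hence positive. If no demand joined $X-Y$ to $Y-X$, we would have $s(X)+s(Y)\ge s(X\cap Y)+s(X\cup Y)$. So there is a demand $xy$ with $x\in X-Y$ and $y\in Y-X$. It is not $ow$, since $w\notin X\cup Y$. Replace it by the demand $ax$. Now $y$ is free and $a$ is not.

This lowers $s(S)$ only if $S$ separates $a$ from both $x$ and $y$, and then by one. No such interval set $S$ was tight:

- If $x,y\in S$, then $S$ contradicts the choice of $Y$.
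- If $a\in S$ and $a<x$, then $S$ contradicts the choice of $j$.
- If $a\in S$ and $x<a$, then $a$ is the first free terminal of $S$, and by parity its last one precedes $a_l$. This contradicts the choice of $X$.

So the cut condition is preserved. Moreover, $s$ has increased on every set separating $y$ from both $a$ and $x$, so no such set is now tight.

Consider the free terminals strictly between $a$ and $y$. They form a nonempty list, shorter than the old one. An interval set containing some but not all of them, together with another free terminal, separates $y$ from both $a$ and $x$. So if the new list has at least two members, it is closed and induction applies. If it consists of $a_{i+1}$ alone, then for the same reason and by parity no tight interval set separates $a_{i+1}$ from $y$. We then add this pair as a demand.

Repeating this removes all free terminals, and (2.1.1) applies. At most $(t+1)^2$ demands have been discarded. ∎

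**4.2. Proposition.** *Let $\Sigma$ not be a disc, and let the layout have an admissible plan consisting of inessential arcs. Then its deficiency is at most $\sum_B\big((t_B+1)^2+t_B\big)$, where $t_B$ is the number of free terminals on the boundary circle $B$.*

**Proof.** For $x\in\partial\Sigma$, let $\theta(x)$ be the number of chords that lie on the line of a lift of $x$ and enclose this lift. It changes by one at each non-free terminal. Points $x,y$ on different lines are separated by $\theta(x)+\theta(y)$ chords. Hence:

(4.2.1) A test curve in $\Sigma$ from $x$ to $y$, of length less than $\theta(x)+\theta(y)$, lifts to a curve with both ends on one line.

Fix $B$ and cap it with a disc. For a face $F$ of $G$, let $\rho(F)$ be the maximum, over $x\in B$, of $\theta(x)$ minus the least length of a test curve from $x$ to $F$. Values of $\rho$ on adjacent faces differ by at most one. Call $F$ *positive* if $\rho(F)>0$.

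A positive face either contains a point $x\in B$ with $\theta(x)=\rho(F)$, or has a neighbour with larger $\rho$. Link it to the cap through $x$ in the first case, and to that neighbour otherwise. These links form a tree rooted at the cap.

By (4.2.1), a positive face meets no other boundary circle. Nor is it equal or adjacent to a face that is positive for another circle. Also, every closed test curve within the cap and the positive faces is contractible in the capped surface. Indeed, it is a product of loops that follow the tree and cross at most one further edge, and (4.2.1) applies to each of them.

The capped surface is not a sphere. So the union of the cap, the positive faces and the edges between them becomes an open disc $T_B$ when its holes are filled in. Any face of $T_B$ that shares a vertex with a face outside $T_B$ is positive.

Let $G_B$ consist of the edges incident with a face of $T_B$. The discs $T_B$ of different circles are disjoint, since the positive faces of each circle are connected to that circle. An edge between two of these discs would lie between two positive faces, which is impossible. So the graphs $G_B$ are edge-disjoint.

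Split each vertex at which $T_B$ touches itself, and replace the outside of $T_B$ by a single face $\Omega$. This draws $G_B$ in a disc with boundary $B$.

The demands on $B$ satisfy the cut condition in $G_B$. For a test curve avoiding $\Omega$, this follows from admissibility. A test curve from $x$ to $y$ that meets $\Omega$ has length at least $\theta(x)+\theta(y)$, and at most this many demands are separated by $x$ and $y$.

We claim that $G_B$ has at most $t_B$ odd inner vertices. At such a vertex $v$, two consecutive faces of $G$ lie outside $T_B$, and the other two have $\rho=1$. Let $e_v$ be the edge between the latter two. Crossing $e_v$ closes a cycle with the tree. Let $X_v$ be the set of vertices of $G$ enclosed by this cycle in $T_B$. It contains the other end of $e_v$, but no vertex on the frontier of $T_B$.

Let the two tree paths reach the cap at $x$ and $y$. The number of edges leaving $X_v$ is congruent to $\theta(x)+\theta(y)-1$ modulo 2. The number of non-free terminals in $X_v$ is congruent to $\theta(x)+\theta(y)$. So $X_v$ contains a free terminal.

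Cycles closed with the same tree do not cross, so the sets $X_v$ are nested or disjoint. If $X_v\subseteq X_{v'}$, then $e_v$ leaves $X_{v'}$, which forces $e_v=e_{v'}$ and $v=v'$. So the sets are disjoint, and the claim follows.

Join all but at most one of the odd inner vertices in pairs, by non-crossing new edges in $\Omega$. Apply Proposition 4.1, and discard the paths that use the new edges. ∎

## 5. Cutting the surface

**5.1.** We first show how to replace a fractional ordering by an integer one. Sets are identified with their incidence vectors, $|\cdot|$ is the $\ell_1$-norm, and $A_i=\{1,\dots,i\}$.

Let $Y$ and $U$ be linearly ordered sets. Let $h\colon Y\to[0,1]^n$ be nondecreasing, from the zero vector to the all-one vector. Let $i\colon U\to\{0,\dots,n\}$ be nondecreasing. Let $\kappa\colon Y\times U\to\mathbf Z$ satisfy the following conditions:

- $\kappa(y,u)+\kappa(y',u')\le\kappa(y,u')+\kappa(y',u)$ whenever $y\le y'$ and $u\le u'$;
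- modulo 2, $\kappa$ is the sum of a function of $y$ and a function of $u$;
- $\kappa(y,u)\ge|h(y)-A_{i(u)}|$.

Finally, let at most $p+1$ indices, including $0$ and $n$, be called *special*.

(5.1.1) **Proposition.** *There are sets $W(y)$, nondecreasing from $\emptyset$ to $A_n$, such that*

(a) $|W(y)-A_{i(u)}|\le\kappa(y,u)+p+2$;

(b) $|W(y)-A_i|\ge|h(y)-A_i|-p$ *for all $i$*;

(c) $|W(y)-A_i|\le|h(y)-A_i|+p$ *for special $i$*;

(d) $0\le|h(y)|-|W(y)|\le p$.

**Proof.** The special indices split $A_n$ into at most $p$ blocks. For a block $X$, let $h^X$ be the restriction of $h$ to $X$. We shall give $W(y)\cap X$ the size $s_X(y)=\lfloor|h^X(y)|\rfloor$. This alone implies (c) and (d).

Fix a block $X=A_{i_0+l}-A_{i_0}$, and write $A^X_j=A_{i_0+j}\cap X$. For $0\le j\le l$, the contribution $o(y)$ of the other blocks to $|W(y)-A_{i_0+j}|$ is determined by the prescribed sizes and does not depend on $j$. It differs by at most $p-1$ from their contribution to $|h(y)-A_{i_0+j}|$.

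Consider those $u$ for which $j(u)=i(u)-i_0$ lies in $[0,l]$. Put
$$\kappa'(y,u)=\kappa(y,u)-o(y)+p+\varepsilon(y)+\varepsilon'(u),$$
where $\varepsilon,\varepsilon'\in\{0,1\}$ are chosen so that $\kappa'(y,u)\equiv s_X(y)+j(u)\pmod 2$. Then

(5.1.2) $$\kappa'(y,u)\ge|h^X(y)-A^X_{j(u)}|+1\ge|s_X(y)-j(u)|.$$

For $0\le s,j\le l$ define
$$\Delta(s,j)=\min\Big\{s+j,\ \ 2l-s-j,\ \ \min_{y,u}\big(|s-s_X(y)|+\kappa'(y,u)+|j(u)-j|\big)\Big\}.$$
Then $\Delta(s,j)\equiv s+j\pmod 2$. Also $\Delta(s,j)\ge|s-j|$, with equality on the border of the square.

We claim that $\Delta(s,j)+\Delta(s',j')\le\Delta(s,j')+\Delta(s',j)$ for $s\le s'$ and $j\le j'$. Regard the first two terms in the definition as coming from a new least and a new greatest pair $(y,u)$, with $(s_X,j,\kappa')$ equal to $(0,0,0)$ and $(l,l,0)$. Take optimal pairs for $(s,j')$ and $(s',j)$. Use their coordinatewise minimum for $(s,j)$ and their maximum for $(s',j')$. For each of the three summands, the sum of its two values does not increase. This proves the claim.

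Consequently the mixed second differences of $(s+j-\Delta)/2$ are nonnegative integers, with all row and column sums equal to 1. They form a permutation matrix. So there is a chain of sets $W^X_s\subseteq X$ with $|W^X_s|=s$ and $|W^X_s-A_j^X|=\Delta(s,j)$.

Put $W(y)=\bigcup_XW^X_{s_X(y)}$. Then $|W(y)-A_{i_0+j}|=o(y)+\Delta(s_X(y),j)$. So (a) follows from $\Delta(s_X(y),j(u))\le\kappa'(y,u)$.

Since $h$ is monotone, $|s_X(y)-s_X(y')|\ge|h^X(y)-h^X(y')|-1$. With (5.1.2) and the triangle inequality, this gives $\Delta(s_X(y),j)\ge|h^X(y)-A^X_j|-1$. This proves (b). ∎

**5.2.** For the rest of this section the layout has $t$ free terminals and an admissible plan that is a 1-system. Put
$$p=25m,\qquad K=11p,\qquad L=2K+3.$$

Cut $\partial\Sigma$ into *cells*. The cuts are made at the base points, at the free terminals and, for each type that is not short, at a point between its first ends and its second ends. There are at most $t+\beta+1+m$ cells.

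An arc is *local* if one of its chords has both ends in one lifted cell. By (2.4.1), every other arc has its ends in different cells. We assume that

(5.2.1) there are more than $3L^2m(t+\beta+1+m)^2$ essential arcs.

A *band* is a sequence of pairwise non-crossing essential chords $P_{-K-1},\dots,P_{K+1}$, lying in this order, which join lifts $I,J$ of two different cells and cross no translate of one another. Its *borders* are $P_{-K}$ and $P_K$. Let $A\subset I$ and $B\subset J$ be the intervals between the borders.

A chord *meets* the band if it has an end in $A\cup B$ or separates $A$ from $B$. Given the band and a different translate of it, each has a *near* border, facing the other, and a *far* border.

(5.2.2) **Proposition.** *By discarding at most $5L$ demands and adding $L$ auxiliary ones, we can obtain an admissible plan in which the auxiliary arcs are those of a band. Calling the other arcs* ordinary, *we have:*

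(a) *$A\cup B$ contains no free terminal;*

(b) *an ordinary arc crosses each auxiliary arc at most once;*

(c) *an ordinary chord that meets both the band and a different translate separates their far borders.*

**Proof.** By (5.2.1), more than $3L^2$ essential chords join the same lifted cells $I,J$. Since these chords cross none of their own translates, no two distinct translates of the pair $(I,J)$ cross. By the Erdős–Szekeres theorem, either $L$ of the chords are pairwise non-crossing, or $3L$ of them are pairwise crossing.

In the first case, declare these $L$ demands auxiliary. Then (a) and (b) are clear.

Let an ordinary chord meet both the band and its translate by $\gamma$. It crosses both near borders. By (b), these belong to different auxiliary arcs, and the chord crosses neither far border. So it has one end in $A\cup B$ and the other in $\gamma A\cup\gamma B$. It is not local, so it joins $A$ to $\gamma B$, or $B$ to $\gamma A$. Since $\gamma$ preserves orientation and the near borders belong to different arcs, the four intervals occur in the cyclic order $A,\gamma A,\gamma B,B$ or its reverse. This gives (c).

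In the second case, let $P$ be the middle one of the $3L$ chords, and let $S_1,S_2$ be the first $L$ and the last $L$ of them. Among the ends of non-local chords in $I$, take the $L$ consecutive ones centred at the end of $P$. Do the same in $J$. The chosen terminals lie between the ends of $S_1$ and those of $S_2$.

Discard the $3L$ demands, and also the demands at the chosen terminals. Join the chosen terminals by $L$ non-crossing chords from $I$ to $J$. Then (a) holds.

A non-local ordinary chord has no end between chosen terminals, so it meets the band only if it crosses $P$. A local arc has at most one chord with an end in $I\cup J$. So each ordinary arc has at most one chord that meets the band or crosses one of its chords. This gives (b), and (c) holds vacuously.

It remains to check admissibility. If $x,y$ lie in one translate of $I$ or of $J$, each chosen terminal between them accounts for one new chord and one discarded chord separating them.

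Otherwise, suppose that a chord of the band separates $x,y$. Then all chords of $S_1$ or all chords of $S_2$ do so. For if not, $x$ and $y$ would lie in one of the four intervals cut out by a chord of $S_1$ and a chord of $S_2$. Two of these intervals lie in $I$ and $J$, and the other two contain no chosen terminal. The same argument applies to every translate of the band. So the number of chords separating $x,y$ has not increased. ∎

**5.3.** Take strands for the new plan, by (2.3.1), with as few crossings as their homotopy classes permit. A loop in a lifted strand could be deleted. If lifts of two different strands crossed twice, the portions between the crossings could be exchanged without changing the homotopy classes. So lifted strands are simple, and lifts of different strands cross at most once.

Choose one lifted strand of each border, and shift its ends slightly into $A$ and $B$. These two curves, which we also call borders, cut out a disc $R\subset\tilde\Sigma$. The strands of $P_{\pm(K+1)}$ separate $R$ from its translates. Hence $R$ projects injectively into $\Sigma$.

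Give every chord $c$ a positive side, consistently under translation. Let $h_c(y)$ be the fraction of the $N$ lifted strands of $c$ that have the point $y$ on their positive side. On $\partial\tilde\Sigma$ it is 0 or 1. At most $2N$ strands pass through a vertex disc. So, for any set of chords,

(5.3.1) $$\sum_c|h_c(y)-h_c(y')|\le d(y,y')+4 .$$

Let $\lambda$ be a border of $R$. We apply (5.1.1) with the following data.

Let $Y=\lambda$, and let $U$ be the part of $\partial\tilde\Sigma$ beyond $\lambda$. Both are ordered from $A$ to $B$, and points on edges or on other strands are omitted. Number the $n$ chords crossing $\lambda$ in the order of their ends in $U$, and let $i(u)$ count the ends before $u$. Their coordinates $h_c$ are monotone along $\lambda$. Replacing $h_c$ by $1-h_c$ where necessary, we may assume that they increase; this changes no distance.

Let $e(u)$ be the number of other ordinary chords separating $u$ from $\lambda$. Let $d_\lambda(y,u)$ be the least length of a test curve from $y$ to $u$ that stays beyond $\lambda$. Put
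$$\kappa(y,u)=d_\lambda(y,u)-e(u)+4 .$$
The first condition on $\kappa$ holds because curves from $y$ to $u'$ and from $y'$ to $u$ must meet. The second follows from the 2-colouring of the faces, and the third from (5.3.1).

Call $u\in U$ *special* if it is an end of a translate of a border, and call $i(u)$ special in that case. To count these indices, classify the ordinary arcs by their type and by the positions of their two ends relative to the four projected ends of the borders. There are at most $25m$ classes. By (5.2.2)(b), the chords of one class that cross $\lambda$ end in a single interval of $U$, which contains no special point. So there are at most $p+1$ special indices, including $0$ and $n$.

We thus obtain sets $W(y)$ for each of the two borders.

**5.4.** We now build an auxiliary plane graph $G^*$. Start with $\tilde G\cap R$, and do the following for each border $\lambda$.

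- Glue a rectangle to $R$ along $\lambda$. Put $n$ new terminals, in order, on its opposite side.
- For each chord $c$ crossing $\lambda$, draw a straight *wire* from the point of $\lambda$ where $c$ enters $W(y)$ to the new terminal of $c$. Crossings of wires are vertices.
- Along $\lambda$ lay a path, the *rail*, through all ends of edges and wires. Give its edges multiplicity $2p$ or $2p+1$, so that all its vertices except possibly the last have even degree.

The demands of $G^*$ are the ordinary chords meeting the band, together with the $P_j$ for $|j|<K$. An end lying beyond a border is replaced by the corresponding new terminal.

(5.4.1) **Proposition.** *$G^*$ satisfies the cut condition.*

**Proof.** Consider a test curve between two boundary points. If it crosses no rail, it lies either in $R$, where admissibility applies, or in a rectangle, where each demand separated by it has its own wire.

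Otherwise, its $j\ge1$ crossings with the rails split it into $j+1$ portions. To each crossing point $y$ attach the vector $h(y)$, restricted to the demands of $G^*$. To each end of the curve attach the 0–1 vector recording its side of each demand. By (5.3.1) and (5.1.1)(b),(d), the length of each portion is at least the distance between its two vectors, minus $p$. The rails contribute at least $2pj\ge p(j+1)$. ∎

By (5.2.2)(a), only the last vertices of the two rails can be odd. If they are, join them by one extra demand. Every cut separating them has odd surplus, so the cut condition persists.

By (2.1.1), the edges of $G^*$ can be partitioned into one curve for each demand and some closed curves, crossing only in small discs around the vertices. Take such a system with the fewest crossings. Then the curve of a demand is simple, crosses no closed curve, and crosses the curve of any other demand at most once. In particular, the curves $Q_j$ of the demands $P_j$ are pairwise disjoint.

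In what follows, a point of a border is understood to lie just inside $R$.

(5.4.2) **Proposition.** *$Q_0$ lies in $R$. Every point of a border is separated from $Q_0$ by at least $9p-2$ of the curves $Q_j$.*

**Proof.** Let $y\in\lambda$. Draw two test curves from $y$ that cross the rail and then follow it on the outside, in opposite directions, to the boundary. Their total length is at most $n+2(2p+1)$.

Each of the $n$ demands ending in this rectangle crosses them at least once. Each $Q_j$ that separates $y$ from their two ends crosses them at least twice. So there are at most $2p+1$ such $Q_j$, and they are the ones nearest to this border. At least $K-1-(2p+1)=9p-2$ others lie between $y$ and $Q_0$. Since this holds for all points of both borders, $Q_0$ reaches neither border. ∎

Let $y\in R$ and let $c$ be an ordinary chord. If $c$ meets the band, let $\sigma_c(y)\in\{0,1\}$ record the side of the curve of $c$ on which $y$ lies. Otherwise put $\sigma_c(y)=h_c(y)$, which is constantly 0 or 1 on $R$. Extend $\sigma$ to the translates of $R$ by translation, and put $\sigma=h$ on $\partial\tilde\Sigma$. From now on, norms are taken over the ordinary chords.

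For $y,y'\in\lambda$ and $u\in U$ we have

(5.4.3) $$|\sigma(y)-\sigma(y')|\le d(y,y')+5p+6,$$

(5.4.4) $$|\sigma(y)-h(u)|\le d_\lambda(y,u)+3p+7,$$

(5.4.5) $$|\sigma(y)-h(u)|\le|h(y)-h(u)|+3p+1\quad\text{if } u \text{ is special}.$$

To see this, note that a test curve of $G^*$ meets exactly one curve of the system at each crossing. For (5.4.3), go from $y$ across the rail, along it, and back across it to $y'$. This has length at most $2(2p+1)+|W(y)-W(y')|$, and we apply (5.1.1)(d) and (5.3.1).

For the other two, go from $y$ across the rail, and then straight to the gap after the first $i(u)$ new terminals. This gives
$$|\sigma(y)-h(u)|\le2p+1+|W(y)-A_{i(u)}|+e(u),$$
and we apply (5.1.1)(a) and (c).

**5.5.** Let $\alpha$ be the projection of $Q_0$. It is a simple essential curve in $\Sigma$.

At each vertex visited by $\alpha$, replace the vertex by the curves drawn in its disc. Erase $\alpha$ from the graph, and cut $\Sigma$ along $\alpha$. Each edge crossing $\alpha$ gives two new terminals. It belongs either to the curve of an ordinary chord crossing $P_0$ or to the curve of the extra demand.

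An ordinary arc crosses the arc of $P_0$ at most once. If it does, split its demand and its arc in two at the corresponding new terminals. Keep the other ordinary demands with their arcs, and drop the auxiliary demands.

We obtain one or two new layouts, with plans. Edge-disjoint paths in them concatenate to edge-disjoint trails in $G$. Each demand lost in a new layout costs at most one old demand.

(5.5.1) **Proposition.** *The new plans are admissible.*

**Proof.** The universal cover of a new surface is a component of $\tilde\Sigma$ cut along the translates of $Q_0$. Two points $x,x'$ of its boundary are separated by exactly $|\sigma(x)-\sigma(x')|$ new chords. Let $\omega$ be a test curve between them, of length $|\omega|$. We must show that $|\sigma(x)-\sigma(x')|\le|\omega|$.

Wherever $\omega$ enters a face incident with a translate of $Q_0$, it can be split at that translate without additional length. By the triangle inequality, we may treat the resulting parts separately.

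A part contained in a translate of $R$ satisfies the inequality, since it meets one curve of the system at each crossing. A part avoiding the faces just mentioned is a test curve of $\tilde G$, and the old admissibility applies. So we may assume that $x\in Q_0$, that $\omega$ leaves $R$, and that $\omega$ is a test curve of $\tilde G$ except within a first or last face in which it ends on a translate of $Q_0$.

Let $y$ be the first point of $\omega$ on a border $\lambda$ of $R$. By (5.4.2),

(5.5.2) $$|\sigma(x)-\sigma(y)|\le|\omega[x,y]|-(9p-2).$$

Suppose first that $x'$ does not lie on a different translate of $Q_0$. Let $y'$ be the last point of $\omega$ on $\lambda$. Apply (5.4.3) to $y,y'$. The rest of $\omega$ lies either in $R$, where there is no error, or beyond $\lambda$, where (5.4.4) applies. The total error is at most $8p+13\le9p-2$, as required.

Now let $x'\in\gamma Q_0$ with $\gamma\ne1$. Let $y'$ be the last point of $\omega$ on the near border of $\gamma R$. Let $u$ be an end of the far border of $\gamma R$, and $u'$ an end of the far border of $R$. For vectors $a,a'$ put
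$$\Phi(a,a')=|a-h(u)|+|a'-h(u')|-|h(u)-h(u')| .$$
We claim that

(5.5.3) $$\Phi(h(y),h(y'))\le|h(y)-h(y')|,\qquad\Phi(\sigma(x),\sigma(x'))=|\sigma(x)-\sigma(x')|.$$

We check this one chord $c$ at a time. If $c$ does not meet the translated band, then $a'_c=h_c(u)$ in both expressions, and $c$ contributes $|a_c-a'_c|$. The same holds if $c$ does not meet the band itself.

If $c$ meets both, then by (5.2.2)(c) we may assume that $h_c(u')=0$ and $h_c(u)=1$. It then contributes $a'_c-a_c$, which gives the first relation. By (5.2.2)(b), $c$ crosses at most one of $P_0$ and $\gamma P_0$. Hence $\sigma_c(x)=0$ or $\sigma_c(x')=1$, which gives the second relation.

The points $u$ and $u'$ are special for the near borders of $R$ and $\gamma R$, respectively. Using (5.5.3), then (5.4.5) twice, and then (5.5.2) and (5.3.1), we obtain
$$\begin{aligned}|\sigma(x)-\sigma(x')|&\le|\sigma(x)-\sigma(y)|+\Phi(\sigma(y),\sigma(y'))+|\sigma(y')-\sigma(x')|\\&\le|\sigma(x)-\sigma(y)|+|h(y)-h(y')|+6p+2+|\sigma(y')-\sigma(x')|\\&\le|\omega|-(9p-2)+6p+6\ \le\ |\omega| .\end{aligned}$$
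∎

## 6. End of the proof

**6.1.** We prove (2.2.1). Given a feasible layout, proceed as follows.

If its surface is a disc, apply Proposition 4.1. Otherwise apply Proposition 3.1. If (5.2.1) then fails, discard all demands with essential arcs and apply Proposition 4.2.

If (5.2.1) holds, cut the surface as in Section 5. This discards $O(m)$ demands and creates $O(m)$ free terminals. The new layouts are feasible, by (5.5.1) and (2.3.1), and we repeat the procedure for each of them.

**6.2.** Let $\beta\ge1$ and $t$ refer to the original layout. Cutting along a simple essential curve either lowers $1-\chi$ by one, or splits it into two positive summands. So there are fewer than $2\beta$ cuts, and at most $\beta$ final layouts.

Throughout we may take $m=O(\beta^2)$. The cuts and the applications of Proposition 3.1 discard $O(\beta m^4)=O(\beta^9)$ demands in all. They leave at most $T=t+O(\beta^9)$ free terminals in any layout.

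In a final layout we discard $O(m^3T^2)$ demands with essential arcs. By Proposition 4.1 or 4.2, we then lose $O(m^6T^4)$ more. The total deficiency is therefore
$$O\big(\beta^{13}(t+\beta^9)^4\big).$$
This proves (2.2.1), and completes the proof of Theorem 1. ∎∎
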